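# On Image Segmentation With Convex Noisy Labels: Besicovitch Sets and the Volume of the Optimal Solutions to Dice

Claude

*Autonomous unpublished manuscript*

## Abstract

If a noisy label in the unit cube has expected volume $\mu$, then a segmentation that maximizes Dice against its marginal probabilities has volume at least $\mu^2$. Nordström, Hult, Söderberg and Löfman proved this bound and showed that it is sharp. We ask how far it can be improved when the labels are convex and all have volume $\mu$. For such labels we prove that: (i) in the plane, the smallest possible volume of an optimal segmentation has exact order $\mu/\log(1/\mu)$ as $\mu\to0$; (ii) in three dimensions it is at least $\mu^{1+o(1)}$ and at most $O(\mu/\log^2(1/\mu))$; (iii) with $K$ annotators, the smallest ratio of optimal to expected volume has exact order $1/\log K$ in the plane and is $K^{-o(1)}$ in three dimensions, against order $1/K$ for arbitrary shapes. The lower bounds are derived from Kakeya-type estimates, and the examples from a Besicovitch-type construction. Neither convexity nor constant volume improves on $\mu^2$ by itself.

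## 1 Introduction

The segmentation of a medical image is often used to measure the size of an organ or a tumor. The labels used to train and evaluate segmentation methods are noisy, because experts disagree about where a structure lies. Under such noise the evaluation metric decides which segmentation is best, and so it also decides which volume an ideal method reports.

Nordström, Hult, Söderberg and Löfman [1] quantified this effect for Accuracy and Dice. Let the image have volume $1$ and the label have expected volume $\mu$. They showed that optimal solutions to Accuracy have volume in $[\max\{2\mu-1,0\},\min\{2\mu,1\}]$, that optimal solutions to Dice have volume in $[\mu^2,1]$, and that all four endpoints are attained. For a structure that fills a thousandth of the image, Dice may therefore underestimate the volume by a factor of a thousand.

These bounds allow every marginal probability function, whatever the labels that produce it. The same paper observes that the volume of real labels often varies little. Many targets also have a simple shape. In this work we impose both properties in their cleanest form: every label is convex, and all labels have the same volume. Nothing else is assumed about the noise.

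Three of the four bounds turn out to be unaffected. The lower bound for Dice improves from quadratic to almost linear in two and three dimensions. It does not become linear, and the obstruction is the overlap of thin rectangles that Besicovitch used to solve the Kakeya needle problem.

**Contributions:** We reduce the lower volume bound for Dice to a covering problem for convex sets, and we construct convex labels for which every optimal segmentation is small. Table 1 lists the resulting bounds. They match up to constants in the plane and in the exponent in three dimensions. We also treat labels of variable volume that are disjoint unions of convex pieces, and find the sharp order in the plane in terms of $\mu$ and the smallest allowed piece.

| Labels of constant volume $\mu$ | As $\mu\to0$ | With $K$ annotators, as $K\to\infty$ |
|---|---|---|
| Arbitrary shapes, $n\ge2$ | $\mu$ | $\Theta(1/K)$ |
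| Convex, $n=1$ | $1$ | $1$ |
| Convex, $n=2$ | $\Theta(1/\log(1/\mu))$ | $\Theta(1/\log K)$ |
| Convex, $n=3$ | $\mu^{o(1)}$ and $O(1/\log^2(1/\mu))$ | $K^{-o(1)}$ and $O(1/\log^2K)$ |

*Table 1: The infimum of the volume of an optimal solution to Dice divided by $\mu$, in dimension $n$.*

## 2 Related work

The volume bias of Dice-based training was analyzed by Bertels et al. [4]. The closest work to ours is [1], whose description of the optimal solutions is related to the threshold rule for the $\mathrm F_1$-score of Lipton et al. [6]. The bounds $[\mu^2,1]$ were extended to the soft-Dice loss in [2], and optimal solutions under Gaussian deformations were studied in [3]. Dai and Li [5] described the maximizers of expected Dice for conditionally independent voxels. We know of no earlier sharp volume bound for Dice under an assumption on the shape of the labels.

Our tools come from harmonic analysis. Besicovitch [7] and Perron [8] showed that thin triangles with different directions can have a very small union. Keich [9] gave a version based on binary digits with the optimal logarithmic rate. Fefferman [10] used the fact that such overlapping rectangles can become disjoint when moved along their axes. Kakeya sets in $\mathbb R^n$ whose $\delta$-neighborhoods have volume $O(|\log\delta|^{1-n})$ were recently constructed by Fernández-Delgado and de la Salle [11] and by Altaf [12]. Our example belongs to this family of constructions. It is arranged so that the convex sets are disjoint immediately outside the small set and stay disjoint however far they are prolonged.

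In the other direction, we use the planar maximal inequality of Katz [15], which extends work of Córdoba [13] and Strömberg [14], and the three-dimensional Kakeya theorem of Wang and Zahl [16]. We apply the latter through the projective change of variables used by Tao [17]. The resulting covering estimate is a close relative of the tube doubling theorem in [16], and we claim no new Kakeya estimate. The bound in terms of $K$ in three dimensions also uses the graph clustering method of Awerbuch [18].

## 3 Preliminaries

Let $\Omega=[0,1]^n$. We identify segmentations with measurable subsets of $\Omega$ and write $|s|$ for Lebesgue measure. The *density* of a set $S$ in a set $Q$ is $|S\cap Q|/|Q|$. A *noisy label* is a jointly measurable random set $L\subset\Omega$. Its marginal function and expected volume are
$$m(\omega)=\mathbb P(\omega\in L),\qquad \mu=\|m\|_1=\mathbb E|L|,$$
and we assume $0<\mu<1$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n$ and their subscripts. We write $f\asymp g$ if $cg\le f\le Cg$.

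**Definition 1** ([1]). Accuracy and Dice are
$$\mathrm A_m(s)=\int_s m+\int_{\Omega\setminus s}(1-m),\qquad \mathrm D_m(s)=\frac{2\int_s m}{|s|+\mu}.$$

If $|L|$ is constant, then $\mathrm D_m(s)$ equals the expected Dice score between $s$ and $L$. Our results for constant volume therefore hold under either convention.

Put $t=\max_s\mathrm D_m(s)/2$. By [1, Theorems 2 and 5], $s$ maximizes Dice if and only if, up to null sets,
$$\{m>t\}\subset s\subset\{m\ge t\}.\tag{1}$$
We write $S_m=\{m>t\}$ for the smallest maximizer. Minimizers of soft-Dice lie between the indicators of the same two sets [2, Theorem 1], so our bounds apply to them as well.

**Definition 2.** A *body* is a nonempty, bounded, open, convex set. Its *eccentricity* is its diameter divided by its inradius, and is always at least $2$. A noisy label is *convex with constant volume* if it is almost surely a body of volume $\mu$. It is *$a$-convex* if almost surely it is, up to a null set, a finite disjoint union of bodies of volume at least $a$. These bodies are called its *pieces*, and the empty union is allowed.

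A convex label with constant volume is $\mu$-convex. The wider class includes targets with several nodules and annotators who mark nothing.

**Definition 3.** We consider three extremal quantities.

- $V_n(\mu)$ is the infimum of $|S_m|$ over convex labels with constant volume $\mu$.
- $V_n(\mu,a)$ is the infimum of $|S_m|$ over $a$-convex labels with expected volume $\mu$.
- $R_n(K)$ is the infimum of $|S_m|/\mu$ over convex labels with constant volume that take at most $K$ values. Both $\mu$ and the probabilities of the values are unrestricted.

## 4 Main results

Our aim is to find how small $S_m$ can be. For a body $P$, consider its shrunken copies
$$Q_{x,r}=x+r(P-x)\subset P,\qquad x\in P,\quad 0<r\le1 .$$
The *halo* $H_P(S)$ of a measurable set $S$ is the union of the copies in which $S$ has density at least $1/2$. It is open, depends only on $S\cap P$, and commutes with invertible affine maps. The first result says that a small optimal segmentation must have a large halo.

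**Lemma 1.** *Let $L$ be $a$-convex with pieces in a family $\mathcal P$. If $|S_m|\le a/2$, then*
$$\Big|\bigcup_{P\in\mathcal P}H_P(S_m)\Big|\ \ge\ \frac{\mu}{2(3n)^n}.$$

All proofs are given in full in the Supplementary Document, and we outline them here. For Lemma 1, enlarge a copy around a point of $S_m$ until exactly half of it lies outside $S_m$. This shows that the mass of $m$ on $S_m$ is at most a constant times its mass on the rest of the halo. The first mass is at least $t\mu$, while $m\le t$ outside $S_m$. The unknown threshold $t$ then cancels.

Theorem 1 turns this into a volume bound.

**Theorem 1.** *Let $L$ be $a$-convex with pieces of eccentricity at most $E$. Every maximizer $s$ of $\mathrm D_m$ satisfies*
$$|s|\ge\min\Big\{\frac a2,\ \frac{c\,\mu}{\log E}\Big\}\quad\text{if }n=2,\qquad\quad |s|\ge\min\Big\{\frac a2,\ c_\varepsilon E^{-\varepsilon}\mu\Big\}\quad\text{if }n=3,$$
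*for every $\varepsilon>0$. The assumption on eccentricity always holds with $E=C/a$.*

Through each point of the halo there is a segment that spends a fixed fraction of its length in a slight thickening of $S_m$. Kakeya-type estimates limit the volume of the set of such points to $C\log E$ times $|S_m|$ in the plane, and to $C_\varepsilon E^\varepsilon$ times $|S_m|$ in space.

Theorem 2 shows that an unbounded loss really occurs in every dimension above one.

**Theorem 2.** *For each $n\ge2$ there is a constant $\kappa_n$ with the following property. Let $k\ge\kappa_n$ be an integer and let $\mu\le e^{-\kappa_nk}$. Then there are $K=4^{k(n-1)}$ parallelepipeds in $\Omega$, each of volume $\mu$ and eccentricity at most $e^{\kappa_nk}$, such that for $L$ uniformly distributed on them, every maximizer $s$ of $\mathrm D_m$ satisfies*
$$|s|\le\frac{2n(2n+1)^{n-1}}{k^{n-1}}\,\mu .$$

Each parallelepiped has a short head and a long tail. The heads are compressed into a set $U$ that is much smaller than a single label, and the tails are pairwise disjoint. Hence $m\le1/K$ outside $U$. The length of the tails is chosen so that $t>1/K$, which forces every maximizer into $U$.

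Theorem 3 combines the two directions and is our main result.

**Theorem 3.** *For all $0<\mu<1$ and $\varepsilon>0$,*
$$V_1(\mu)=\mu,\qquad V_2(\mu)\asymp\frac{\mu}{\log(e/\mu)},\qquad c_\varepsilon\,\mu^{1+\varepsilon}\le V_3(\mu)\le\frac{C\mu}{\log^2(e/\mu)} .$$
*For every $n\ge 2$, $V_n(\mu)\le C\mu/\log^{n-1}(e/\mu)$. Moreover, for $0<a\le\mu$,*
$$V_2(\mu,a)\asymp\max\Big\{\mu^2,\ \min\Big\{a,\ \frac{\mu}{\log(e/\mu)}\Big\}\Big\}.\tag{2}$$

Formula (2) describes the whole transition in the plane. The bound of [1] is of the right order until the smallest allowed piece exceeds $\mu^2$. The bound then grows with the size of the pieces, until the example of Theorem 2 stops it.

In practice $m$ is an average over finitely many annotators. Theorem 4 gives bounds that depend only on their number.

**Theorem 4.** *For all integers $K\ge2$ and all $\varepsilon>0$,*
$$R_1(K)=1,\qquad R_2(K)\asymp\frac1{\log K},\qquad c_\varepsilon K^{-\varepsilon}\le R_3(K)\le\frac{C}{\log^2K}.$$

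In the plane, $K$ labels determine only $K$ directions, and Katz's inequality applies to any such set. In space the difficulty is that $K$ does not bound the eccentricity. We divide the labels into clusters with negligible overlap. Within each cluster, one affine map makes all eccentricities polynomial in $K$.

Theorem 5 shows that both assumptions are needed and that the other bounds of [1] do not improve.

**Theorem 5.** *Let $n\ge1$ and $0<\mu<1$.*

1. *There is a label of expected volume $\mu$ that is always a body and has $|S_m|=\mu^2$.*
2. *If $n\ge2$, there is a label that is always star-shaped with volume $\mu$ and has $|S_m|=\mu^2$.*
3. *There is a convex label with constant volume $\mu$ for which Accuracy has maximizers of volumes $\max\{2\mu-1,0\}$ and $\min\{2\mu,1\}$. There is also one for which every maximizer of Dice has volume $1$.*

The first two examples realize the extremal marginal distribution of [1]. The third uses parallel slabs.

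## 5 Examples

We illustrate the results with three exact examples.

**Few annotators.** Let $K\ge2$ equally likely labels of volume $\mu$ share a core of volume $\mu/(K-1)$ and be disjoint outside it. By (3) below, $t=1/K$, so the core is an optimal segmentation. No $K$ equally likely labels give a smaller ratio. Indeed, if $t<1/K$, then $S_m$ is the union of the labels. Otherwise (3) gives $|S_m|\ge t\mu/(1-t)\ge\mu/(K-1)$.

For $K=4$ this configuration can be convex: take four $3\times1$ rectangles that share a unit square and form a cross. So convexity does not improve the worst case for four equally weighted annotators, the number in the lung data of [1]. Theorem 4 shows that for large $K$ it improves the worst case greatly.

**Rigid motions.** Suppose that $n\in\{2,3\}$ and that $L$ is a random rigid motion of one body of eccentricity $E$, as may result from registration errors. By Theorem 1, $|S_m|/\mu$ is bounded below in terms of $E$ alone. The bound does not depend on the size of the target or the law of the motion.

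**Polygons.** Suppose that every label is a polygon that can be cut into triangles of area at least $\mu/J$, for some $J\ge1$. The labels need not be convex or have equal areas. Theorem 1 gives
$$|S_m|/\mu\ge\min\{1/(2J),\ c/\log(eJ/\mu)\}.$$

## 6 Conclusion

For convex labels with constant volume, exactly one of the four volume bounds of [1] can be improved in dimensions up to three. Dice never underestimates the length of a random interval of fixed length. In the plane it can underestimate the area by a logarithmic factor and by no more. In space the worst factor is at least a squared logarithm and is smaller than every power of $1/\mu$.

**Broader impacts:** These bounds do not make Dice-optimal segmentations reliable volume estimates. Overestimation is not limited at all by our assumptions, and four convex annotations can already produce underestimation by a factor of three.

**Limitations:** In three dimensions we determine the exponent but not the exact order. For $n\ge4$ we prove only the upper bound on $V_n$. The constants are not optimized. The labels in Theorem 2 are extremely thin and agree very poorly, so they mark the limit of what convexity can guarantee and are not a model of clinical data. The results concern exact maximizers on a continuous domain.

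# Supplementary Document

## A Proofs

### A.1 Generalities

Let $\phi(u)=\int(m-u)_+$. The function $\phi(u)-u\mu$ is continuous and strictly decreasing, and it has a zero $u_0\in(0,1)$. For every segmentation $s$ we have $\int_s(m-u_0)\le\phi(u_0)=u_0\mu$, which says that $\mathrm D_m(s)\le2u_0$. Equality holds exactly when $\{m>u_0\}\subset s\subset\{m\ge u_0\}$ up to null sets. Thus $u_0=t$. This recovers (1) and shows that
$$\int_{S_m}(m-t)=t\mu,\qquad\text{and}\qquad t-u\ \text{ has the sign of }\ \phi(u)-u\mu .\tag{3}$$
The argument works on a cube of any size.

If $L$ has constant volume and at most $K$ values, of any shape, then its most likely value has Dice score at least $1/K$. Hence
$$|S_m|\ge t\mu\ge\frac{\mu}{2K}.\tag{4}$$

We use three standard facts about a body $Q\subset\mathbb R^n$.

**(G1)** By John's theorem, $Q$ contains an ellipsoid whose $n$-fold dilation about its center contains $Q$. If $Q$ has inradius $\rho$, it follows that $|Q|\le C\rho\operatorname{diam}(Q)^{n-1}$. So the eccentricity of $Q$ is at most $C\operatorname{diam}(Q)^n/|Q|$.

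**(G2)** If $Q$ has width $w$ in a direction $e$, then a slab of thickness $h$ orthogonal to $e$ has density at most $nh/w$ in $Q$. Indeed, a section of area $\alpha$ is the base of two cones in $\overline Q$ with total height $w$, so $\alpha w/n\le|Q|$.

**(G3)** Let $B(z,\rho)$ be a largest ball in $Q$, and put $2Q=z+2(Q-z)$. By convexity, $2Q$ contains every point at distance at most $\rho$ from some point of $Q$.

We also use the $L^2$-boundedness of the centered Hardy–Littlewood maximal operator $M$, and the following two theorems.

**Katz [15].** Let $\Theta$ be a set of $N\ge2$ unit vectors in $\mathbb R^2$, and let
$$M_\Theta f(x)=\sup_{e\in\Theta,\ \ell>0}\frac1{2\ell}\int_{-\ell}^{\ell}|f(x+re)|\,dr .$$
Then $|\{M_\Theta f\ge\alpha\}|\le C\alpha^{-2}\log N\,\|f\|_2^2$ for all $\alpha>0$ and $f\in L^2(\mathbb R^2)$.

**Wang–Zahl [16, Theorem 1.2].** A $\delta$-tube is the $\delta$-neighborhood of a unit segment. For every $\varepsilon>0$ there is $p>1$ such that the following holds for all sufficiently small $\delta$. Let $\mathbb T$ be a set of $\delta$-tubes in a unit ball of $\mathbb R^3$ with $\delta$-separated directions. If a measurable set $Z$ has density at least $\theta$ in each tube, then
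$$|Z|\ge\delta^\varepsilon\theta^p\sum_{T\in\mathbb T}|T|.$$

### A.2 Proof of Lemma 1

Write $S=S_m$ and $b=2(3n)^n$.

**Part 1, one piece.** Let $P$ be a piece, so that $S$ has density at most $1/2$ in $P$. We show that
$$|S\cap P|\le b\,|H_P(S)\setminus S|.\tag{5}$$
This statement is affinely invariant, so by (G1) we may assume that $B(0,1)\subset P\subset B(0,n)$.

Let $F\subset S\cap P$ be a compact set of Lebesgue density points of $S$. For $x\in F$, the density of $S$ in $Q_{x,r}$ is continuous in $r$. It tends to $1$ as $r\to0$ and is at most $1/2$ at $r=1$. So $x$ lies in a copy in which $S$ has density exactly $1/2$.

Finitely many of these copies cover $F$. Go through them in order of decreasing size, and keep a copy if it is disjoint from all copies kept before. Each kept copy $Q_i$ lies between concentric balls $B(z_i,r_i)$ and $B(z_i,nr_i)$. Every copy in the cover meets a kept copy $Q_i$ that is at least as large, and therefore lies in $B(z_i,3nr_i)$. Hence
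$$|F|\le(3n)^n\sum_i|Q_i|=b\sum_i|Q_i\setminus S|\le b\,|H_P(S)\setminus S| .$$
Taking the supremum over $F$ proves (5).

**Part 2, averaging.** Let $H=\bigcup_{P\in\mathcal P}H_P(S)$, which is open. Since $H_P(S)\subset P\cap H$, summing (5) over the disjoint pieces of $L$ gives
$$|L\cap S|\le b\,|L\cap(H\setminus S)|\quad\text{almost surely.}$$
Take expectations, and use (3) and the bound $m\le t$ outside $S$. This gives
$$t\mu\le\int_Sm\le b\int_{H\setminus S}m\le bt\,|H| .$$
Dividing by $t>0$ proves the lemma. ∎

### A.3 Proof of Theorem 1

We first prove two covering estimates. In both, $S$ is a bounded measurable set, and $\mathcal Q$ is a family of bodies in each of which $S$ has density at least $1/2$.

**Lemma 2.** *Let $n=2$ and $N\ge2$. Suppose that all bodies in $\mathcal Q$ have eccentricity at most $N$, or that each is homothetic to one of $N$ given bodies. Then $|\bigcup\mathcal Q|\le C\log N\,|S|$.*

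*Proof.* Let $Q\in\mathcal Q$ have diameter $\ell$, attained in the direction $e$. Let $w\le\ell$ be its width orthogonal to $e$. Then $\overline Q$ contains two triangles based on the diameter with total area $\ell w/2$. Hence $|S\cap Q|\ge\ell w/4$.

There is a set $\Theta$ of at most $CN$ unit vectors such that each $Q\in\mathcal Q$ has some $e'\in\Theta$ with $\|e-e'\|\le w/\ell$. In the first case $w/\ell\ge2/N$, and equally spaced vectors will do. In the second case, take one diameter direction for each given body.

Fix $x\in Q$. Every $z\in Q$ can be written as $z=x+r_ze+u$, where $|r_z|\le\ell$, $u\perp e$ and $\|u\|\le w$. If $|r|\le\ell$ and $|r-r_z|\le w$, then
$$\|z-x-re'\|\le\sqrt2\,w+w<3w .$$
These values of $r$ form an interval of length at least $w$. By Fubini's theorem,
$$\frac1{2\ell}\int_{-\ell}^{\ell}M\mathbf 1_S(x+re')\,dr\ \ge\ \frac1{2\ell}\int_{-\ell}^\ell\frac{|S\cap B(x+re',3w)|}{9\pi w^2}\,dr\ \ge\ \frac{w\,|S\cap Q|}{18\pi\ell w^2}\ \ge\ \frac1{72\pi}.$$
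So $\bigcup\mathcal Q\subset\{M_\Theta M\mathbf 1_S\ge1/(72\pi)\}$. Katz's inequality and the bound $\|M\mathbf 1_S\|_2^2\le C|S|$ finish the proof. ∎

**Lemma 3.** *Let $n=3$, and suppose that all bodies in $\mathcal Q$ have eccentricity at most $E$. Then $|\bigcup\mathcal Q|\le C_\varepsilon E^\varepsilon|S|$ for every $\varepsilon>0$.*

*Proof.* **Part 1, segments.** Fix $\eta=2^{-18}$. Let $G\subset\mathbb R^3$ be compact, let $0<\delta\le1$, and let $G^\delta$ be the $\delta$-neighborhood of $G$. Let $X$ be the set of points $x$ for which some unit vector $e$ satisfies
$$\operatorname{length}\{r\in[\eta,1]:x+re\in G\}\ge\eta .\tag{6}$$
We claim that
$$|X|\le C_\varepsilon\delta^{-\varepsilon}|G^\delta| .\tag{7}$$

Every unit vector has a coordinate of absolute value at least $1/2$. At the cost of a factor $6$, we may therefore require $e_3\ge1/2$ in the definition of $X$. The left side of (6) is upper semicontinuous in $(x,e)$, so $X$ is compact. By summing over integer translates, it suffices to prove
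$$|X\cap[0,1]^3|\le C_\varepsilon\delta^{-\varepsilon}\,|G^\delta\cap B(0,4)| .\tag{8}$$

Fix $h\in[0,1]$. Let $Y$ be a maximal $\delta$-separated subset of the slice $\{y\in[0,1]^2:(y,h)\in X\}$. The slice has area at most $\pi\delta^2\,\#Y$. Define
$$\Pi(z,h+\tau)=(z/\tau,\ 1/\tau),\qquad z\in\mathbb R^2,\ \tau>0 .$$
This is a diffeomorphism between half-spaces. It is bi-Lipschitz, with absolute constants, on $W=B(0,4)\cap\{\tau>\eta/4\}$. Put $Z=\Pi(G^\delta\cap W)$, so that $|Z|\le C|G^\delta\cap B(0,4)|$.

For $y\in Y$, choose $e=(\bar e,e_3)$ satisfying (6) at $x=(y,h)$. Then
$$\Pi(x+re)=(\bar e/e_3,\,0)+\frac1{re_3}\,(y,1).$$
So $\Pi$ maps the points counted in (6) to a subset $F_y$ of a line with direction $(y,1)$. On $[\eta,1]$, the function $r\mapsto1/(re_3)$ takes values in $[1,2/\eta]$, and its derivative has absolute value at least $1$. Hence $F_y$ has length at least $\eta$ and lies in a segment of length at most $4/\eta$. Some unit segment $J_y$ of the line therefore contains a part of $F_y$ of length at least $\eta^2/5$.

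The points counted in (6) lie in $G$ and are at distance at least $\eta/4$ from the complement of $W$. We can therefore choose $\delta'=c_\varepsilon\delta\le1/4$ such that:

- every $\delta'$-ball centered in $F_y$ lies in $Z$;
- the directions of the vectors $(y,1)$, $y\in Y$, are $\delta'$-separated;
- $\delta'$ is small enough for the Wang–Zahl theorem.

The set $Z$ then has density at least $\eta^2/10$ in the $\delta'$-tube around each $J_y$. All these tubes lie in a ball of bounded radius, so a fixed fraction of them lie in a common unit ball. The Wang–Zahl theorem gives $\delta^{2+\varepsilon}\,\#Y\le C_\varepsilon|Z|$. Thus the area of each slice is bounded by the right side of (8). Integrating over $h$ proves (8), and hence (7).

**Part 2, one scale.** We prove the bound of the lemma when all diameters lie in $(d/2,d]$. Here we assume only that $S$ has density at least $1/16$ in each body.

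Rescale so that $d=1$, and put $\delta=1/(2E)$. Every inradius is then at least $\delta$. Tile $\mathbb R^3$ by closed cubes of diameter $\delta$. Let $G$ be the union of the cubes in which $S$ has density at least $1/256$. Then $G$ is compact and $|G^\delta|\le C|S|$.

Let $Q$ be one of the bodies. By (G3), every cube that meets $Q$ lies in $2Q$. Hence $|(S\cap Q)\setminus G|\le8|Q|/256$, which gives $|G\cap Q|\ge|Q|/32$.

Fix $x\in Q$ and put $\beta=2^{-10}$. Applying (G2) in the direction of a diameter gives $|Q\cap B(x,\beta)|\le12\beta|Q|\le|Q|/64$. Let $R(e)\le1$ be the distance from $x$ to $\partial Q$ in the direction $e$. Let $\ell^*$ be the supremum over $e$ of the length of $\{r\in[\beta,1]:x+re\in G\}$. Polar coordinates give
$$\frac{|Q|}{64}\le|(G\cap Q)\setminus B(x,\beta)|\le\ell^*\!\int_{R(e)\ge\beta}\!R(e)^2\,de\le\frac{\ell^*}\beta\int R(e)^3\,de=\frac{3\ell^*|Q|}{\beta}.$$
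So $\ell^*\ge\beta/192>\eta$. Since $\beta\ge\eta$, it follows that $x\in X$. Now (7) bounds the volume of the union by $C_\varepsilon E^\varepsilon|S|$.

**Part 3, all scales.** Every compact subset of $\bigcup\mathcal Q$ is covered by finitely many bodies, so we may assume that $\mathcal Q$ is finite. Let $\mathcal Q_j$ consist of the bodies with diameter in $(2^{-j-1},2^{-j}]$. Put $J=\lceil\log_2(2E)\rceil$, and restrict $j$ to one residue class modulo $J$. If $j<j'$ lie in this class, then every diameter in $\mathcal Q_{j'}$ is at most every inradius in $\mathcal Q_j$.

Go through the groups in order of increasing $j$. Keep a body if it is disjoint from all bodies kept in earlier groups. By (G3), every body lies in $2Q$ for some kept body $Q$.

Let $U_j$ be the union of the kept bodies in $\mathcal Q_j$. These sets are pairwise disjoint. For each kept $Q\in\mathcal Q_j$, the set $S\cap U_j$ has density at least $1/16$ in $2Q$. By Part 2, the union of the residue class has volume at most
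$$\sum_jC_\varepsilon E^\varepsilon|S\cap U_j|\le C_\varepsilon E^\varepsilon|S| .$$
There are $J\le C_\varepsilon E^\varepsilon$ residue classes. Replacing $\varepsilon$ by $\varepsilon/2$ proves the lemma. ∎

*Proof of Theorem 1.* By (1), it suffices to bound $|S_m|$. Suppose that $|S_m|\le a/2$. The copies of a piece have the same eccentricity as the piece. Lemmas 1 and 2 therefore give $\mu\le C\log E\,|S_m|$ for $n=2$. Lemmas 1 and 3 give $\mu\le C_\varepsilon E^\varepsilon|S_m|$ for $n=3$. Finally, by (G1), a body in $\Omega$ of volume at least $a$ has eccentricity at most $C/a$. ∎

### A.4 Proof of Theorem 2

Put $r_j=(j/k)^n$ for $0\le j\le2k$. For $\sigma\in\{0,1\}^{2k}$ and $x\in\mathbb R$, define the open interval
$$I_\sigma(x)=\sum_{j=1}^{2k}\sigma_j2^{-j}\Big(1+\frac x{r_j}\Big)+\big(0,\,4^{-k}\big).$$
For each choice of $n-1$ strings $\sigma^1,\dots,\sigma^{n-1}$, consider the parallelepiped
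$$\big\{(x,y)\in\mathbb R\times\mathbb R^{n-1}:\ -1<x<K/2-1,\ \ y_p\in I_{\sigma^p}(x)\text{ for }1\le p\le n-1\big\}.$$
There are $K=4^{k(n-1)}$ of them. Each has cross-sections of measure $1/K$, and so has volume $1/2$. Call the part with $x<0$ the head and the part with $x\ge0$ the tail.

**Part 1, the tails are disjoint.** For $x\ge0$, the numbers $g_j=1+x/r_j$ are at least $1$ and non-increasing in $j$. Suppose that two strings first differ at position $j$. Then the left endpoints of their intervals differ by at least
$$g_j\Big(2^{-j}-\sum_{i=j+1}^{2k}2^{-i}\Big)=g_j4^{-k}\ge4^{-k}.$$
So the intervals are pairwise disjoint, and hence so are the tails.

**Part 2, the heads have a small union.** Let $1\le j\le k$ and $-r_j\le x\le-r_{j-1}$. For $j\le i\le 2k$,
$$0\le1+\frac x{r_i}\le1-\Big(\frac{j-1}i\Big)^n\le\frac{n(i-j+1)}j .$$
Fix the first $j-1$ digits of $\sigma$. All the corresponding intervals $I_\sigma(x)$ lie in one interval of length
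$$\frac nj\sum_{i\ge j}(i-j+1)2^{-i}+4^{-k}=\frac{2n}{j}\,2^{-(j-1)}+4^{-k}.$$
There are $2^{j-1}$ choices of these digits, and $2^{j-1}4^{-k}\le1/j$. So $\bigcup_\sigma I_\sigma(x)$ has length at most $(2n+1)/j$.

Let $U$ be the union of the heads. Its section at $x\in(-1,0)$ is the $(n-1)$-fold product of $\bigcup_\sigma I_\sigma(x)$. Since $r_j-r_{j-1}\le nj^{n-1}/k^n$,
$$|U|\le\sum_{j=1}^k\frac{nj^{n-1}}{k^n}\Big(\frac{2n+1}j\Big)^{n-1}=\frac{n(2n+1)^{n-1}}{k^{n-1}}.\tag{9}$$
Take $\kappa_n$ large enough that this is less than $1/2$ for $k\ge\kappa_n$.

**Part 3, the maximizers.** Let $m$ be the average of the $K$ indicator functions, so that $\|m\|_1=1/2$. Each head has volume $1/K$, so $\int_Um=1/K$. Therefore
$$\phi(1/K)\ge\int_U\Big(m-\frac1K\Big)=\frac{1-|U|}K>\frac1K\,\|m\|_1 .$$
By (3), $t>1/K$. By Part 1, $m\le1/K$ outside $U$. Thus (1) shows that every maximizer lies in $U$ up to a null set. Its volume is at most $2|U|$ times the volume of a label.

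**Part 4, rescaling.** Since $|x|\le K$ and $1/r_j\le k^n$, all the parallelepipeds lie in a cube of side $6Kk^n\le e^{Ck}$. By (G1), their eccentricities are at most $e^{Ck}$. If $\kappa_n$ is large enough and $\mu\le e^{-\kappa_nk}$, then they lie in a cube of volume $1/(2\mu)$.

Map this cube onto $\Omega$ by a similarity. The labels then have volume $\mu$. Dice scores, volume ratios and eccentricities are unchanged, so (9) gives the stated bound. ∎

### A.5 Proof of Theorem 3

**Part 1, the line.** A deterministic label gives $V_n(\mu)\le\mu$ in every dimension. For the converse when $n=1$, let $L$ be an open interval of length $\mu$, and extend $m$ by zero to $\mathbb R$. By Fatou's lemma $m$ is lower semicontinuous, so $S_m$ is open.

Suppose that $|S_m|<\mu$, and let $(\alpha,\beta)$ be a component of $S_m$. A label that meets this component is too long to lie inside it, so it contains $\alpha$ or $\beta$. Hence $m\le m(\alpha)+m(\beta)\le2t$ on the component. By (3),
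$$t\mu=\int_{S_m}(m-t)\le t|S_m|<t\mu,$$
which is a contradiction.

**Part 2, constant volume.** The lower bounds for $V_2(\mu)$ and $V_3(\mu)$ follow from Theorem 1 with $a=\mu$ and $E=C/\mu$. For small $\mu$, the upper bounds follow from Theorem 2 with $k=\lfloor\log(1/\mu)/\kappa_n\rfloor$. For the remaining $\mu$ they follow from $V_n(\mu)\le\mu$.

**Part 3, variable volume.** The bound $V_2(\mu,a)\ge\mu^2$ is [1, Theorem 2]. It proves the lower bound in (2) when $a\le\mu^2$. When $a>\mu^2$, apply Theorem 1 with $E=C/\mu^2$.

For the upper bound, let $\mu^2\le v\le\mu$ and put $p=(\mu-v)/(1-v)$. Let $L$ be the open unit cube with probability $p$, and its slab $\{0<\omega_1<v\}$ otherwise. Then $\mathbb E|L|=\mu$. We have $m=1$ on the slab and $m=p$ almost everywhere else, so
$$\phi(p)-p\mu=v(1-p)-p\mu=\frac{v-\mu^2}{1-v}\ge0 .\tag{10}$$
By (3), $p\le t<1$, and hence $|S_m|=v$.

Take $v=\max\{a,\mu^2\}$, and also use $V_2(\mu,a)\le V_2(\mu)$. This gives
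$$V_2(\mu,a)\le C\min\Big\{\max\{a,\mu^2\},\ \frac\mu{\log(e/\mu)}\Big\}.$$
Since $\mu^2\le\mu/\log(e/\mu)$, the minimum equals the right side of (2). ∎

### A.6 Proof of Theorem 4

The case $n=1$ follows from Theorem 3. For large $K$, the upper bounds follow from Theorem 2 with $k=\lfloor(\log_4K)/(n-1)\rfloor$. For the remaining $K$ they follow from $R_n(K)\le1$.

For the lower bounds, let $P_1,\dots,P_K$ be the values of $L$, with repetitions if necessary, and write $S=S_m$. We may assume that $|S|\le\mu/2$. Lemma 1 then gives
$$\mu\le C\,\Big|\bigcup_{i=1}^KH_{P_i}(S)\Big| .\tag{11}$$
For $n=2$, the second case of Lemma 2 finishes the proof. From now on let $n=3$, and fix an integer $q\ge3/\varepsilon$.

**Part 1, the overlap graph.** Join distinct indices $i$ and $j$ by an edge if $|P_i\cap P_j|\ge K^{-3}\mu$. The graph is unchanged by invertible affine maps, since they scale all volumes by the same factor. In every direction, $P_i$ lies in a slab of thickness $\operatorname{diam}P_i$. Applying (G2) along a diameter of $P_j$ shows that, in any affine coordinates,
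$$\operatorname{diam}P_j\le3K^3\operatorname{diam}P_i\qquad\text{for adjacent }i,j.\tag{12}$$

**Part 2, clustering.** Choose a vertex, and let $N_r$ be the set of vertices within graph distance $r$ of it. Since $\#N_0=1$ and $\#N_q\le K$, there is $r<q$ with $\#N_{r+1}\le K^{1/q}\,\#N_r$. Declare $N_r$ a cluster, set aside $N_{r+1}\setminus N_r$, and delete all of $N_{r+1}$. Repeat on the remaining graph until it is empty. Call this one round.

No edge joins two clusters of the same round. Together these clusters contain at least a fraction $K^{-1/q}$ of the vertices that entered the round. Run the next round on the vertices that were set aside, and continue in this way. After at most $1+K^{1/q}\log K$ rounds, every vertex belongs to a cluster.

**Part 3, one cluster.** Let $\Gamma$ be a cluster, and put $S_\Gamma=S\cap\bigcup_{i\in\Gamma}P_i$. By (G1), we can choose affine coordinates in which the body at the center of $\Gamma$ has volume $1$ and diameter at most $C$. By (12), every body in $\Gamma$ then has volume $1$ and diameter at most $C(3K^3)^q$. By (G1), its eccentricity is at most $C_qK^{9q}$.

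For $i\in\Gamma$ we have $H_{P_i}(S)=H_{P_i}(S_\Gamma)$. Lemma 3 with exponent $1/(9q^2)$ gives
$$\Big|\bigcup_{i\in\Gamma}H_{P_i}(S)\Big|\le C_qK^{1/q}\,|S_\Gamma| .\tag{13}$$
This inequality is affinely invariant, so it also holds in the original coordinates.

**Part 4, summation.** Bodies in different clusters of one round intersect in volume less than $K^{-3}\mu$. Summing over the clusters of that round, Bonferroni's inequality and (4) give
$$\sum_\Gamma|S_\Gamma|\le|S|+\binom K2K^{-3}\mu\le|S|+\frac\mu{2K}\le2|S| .$$
Now sum (13) over all rounds and use (11). We obtain
$$\mu\le C_qK^{1/q}\big(1+K^{1/q}\log K\big)|S|\le C_qK^{3/q}|S|\le C_q K^{\varepsilon}|S| . \qquad ∎$$

### A.7 Proof of Theorem 5

**Part 1, convexity alone.** Take the label used in (10) with $v=\mu^2$.

**Part 2, constant volume alone.** First let $n=2$, and let $Z$ be the square of area $\mu^2$ concentric with $\Omega$ and parallel to it. Parametrize the rays from the center by $\mathbb R/\mathbb Z$, in such a way that each arc sweeps out a fraction of $\Omega\setminus Z$ equal to its length.

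Let $L$ be the union of $Z$ and the region swept out by a uniformly placed arc of length $p=\mu/(1+\mu)$. Then $L$ is star-shaped about the center, and $|L|=\mu^2+p(1-\mu^2)=\mu$. Its marginal is $1$ on $Z$ and $p$ elsewhere, so (10) with $v=\mu^2$ gives $|S_m|=\mu^2$. For $n>2$, take the product with $[0,1]^{n-2}$.

**Part 3, the other three bounds.** We describe a slab of the open cube by its range of $\omega_1$. Let $L$ be uniform on the slabs $(0,\mu)$ and $(1-\mu,1)$. Both $\{m>1/2\}$ and $\{m\ge1/2\}$ maximize Accuracy. They are the intersection and the union of the slabs, with volumes $\max\{2\mu-1,0\}$ and $\min\{2\mu,1\}$.

For Dice, put $J=\lceil1/\mu\rceil$. Let $L$ be uniform on the $J$ slabs given by $((j-1)\mu,j\mu)$ for $1\le j<J$, together with $(1-\mu,1)$. These cover $\Omega$ up to a null set, so $m\ge1/J$ almost everywhere. Since $(J-1)\mu<1$,
$$\phi(1/J)=\mu-1/J<\mu/J .$$
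By (3), $t<1/J$. By (1), every maximizer of Dice has volume $1$. ∎
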